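# The Law of Supply and Demand for Substitute Goods, Beyond Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The *law of supply and demand* predicts that competition drives prices to a level at which the market clears. Skoulakis (NeurIPS 2025) proved that, in a market for a single good, every correlated equilibrium of the sellers' pricing game trades at the highest market clearing price. That work left open whether Hedge and other mean-based learners reach this price. We weaken both hypotheses of the theorem. The goods may be arbitrary *gross substitutes*, and correlated equilibrium may be replaced by a relaxation, *weak correlated equilibrium*, whose inequalities Hedge also satisfies. Consequently, any mixture of Hedge and no-swap regret sellers clears the market in all but a vanishing fraction of the rounds. If all sellers run Hedge with constant step sizes, then almost surely only finitely many rounds fail to clear. We also prove time-average convergence for all mean-based learners. Finally, we show that the equilibrium theorem extends to no valuation outside gross substitutes.

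## 1 Introduction

The *law of supply and demand* says that prices settle where the market clears, but it does not say how self-interested sellers get there. Skoulakis [20] gave an explanation based on learning. Sellers holding one unit each of an identical good post prices, and buyers take the cheapest units. The main theorem of [20] states that every Correlated Equilibrium (CE) of this game trades at the highest market clearing price. Sellers with no swap regret therefore clear the market in almost all rounds.

This explanation has two restrictions. First, it needs identical goods, whereas a market with different goods must find a whole vector of prices. Second, common learning rules such as Hedge guarantee only low external regret, which is not enough [20, Theorem 2]. Hedge nevertheless finds the clearing price in the experiments of [20], and proving this, for Hedge or for mean-based algorithms in general, is posed there as an open problem. We are led to the following question.

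**Question 1.** *In which markets, and under which learning rules, do posted prices settle at market clearing prices?*

**Our Contribution and Techniques** We let each seller own a different good and describe the buyers by an aggregate valuation. We also relax the CE constraints. A CE requires that the gain from replacing price $a$ by price $b$ be offset by losses on the occasions when $a$ is posted. A *weak CE* may count those losses on all occasions when $b$ is not posted, and may multiply them by any fixed constant.

**Informal Theorem** *If the goods are gross substitutes, then every weak correlated equilibrium trades at the highest market clearing prices.*

The theorem is quantitative, and it is stronger than that of [20] even for a single good.

The difficulty is that the sellers who hold prices down earn nothing once the market clears, so they have no lasting reason to post low prices. We use the exchange property of gross substitutes to assign to each trading seller a single *rival*. On the occasions when that seller overcharges, its rival does have a reason to undercut it. A weak CE retains enough conditioning to isolate those occasions, and we can then eliminate prices in decreasing order of markup. A two-action potential argument shows that Hedge satisfies the weak CE inequalities. A pathwise version of the elimination handles all mean-based learners.

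**Take-Away Message** *Sellers of substitute goods learn the market clearing prices without controlling their swap regret. Ordinary Hedge is enough.*

On the negative side, every valuation that violates gross substitutes has a pricing game with a pure Nash equilibrium that does not clear the market.

### 1.1 Related Work

Besides [20], two equilibrium results are especially close to ours. Dütting, Kesselheim and Tardos [10] prove uniqueness of correlated equilibria in single-parameter mechanisms with matroid structure, including procurement auctions and Bertrand competition. Babaioff, Nisan and Paes Leme [4] study our game with continuous prices and prove a uniqueness result for *mixed Nash* equilibria under gross substitutes. Milgrom and Segal [18] solve related paid-as-bid auctions by iterated weak dominance, and Feldman, Lucier and Nisan [11] analyze correlated and coarse equilibria of first-price auctions. Arguing from the most extreme price in the support is a standard idea in this literature. What we add is the weaker equilibrium notion and an elimination argument that works under it for all gross substitutes. The theory of gross substitutes, including the existence of highest Walrasian prices, is classical [13, 14, 16, 19].

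Mean-based algorithms were introduced by Braverman et al. [7]. Bichler, Durmann and Oberlechner [5] show that they approach the correlated rationalizable set. This does not determine prices here (see Example 1). In first-price auctions, Deng et al. [9] prove convergence when at least two bidders share the highest value, and Kolumbus and Nisan [17] identify the limit on the assumption that one exists. Ahunbay, Zheng and Lin [3] obtain unconditional convergence for gradient ascent in those auctions. Ahunbay and Bichler [2] tailor an equilibrium notion to gradient dynamics, much as we do for Hedge.

Rates for approximate correlated equilibria of first-price auctions are due to Ipsen and Skoulakis [15], Agrawal [1] and Chemla [8]. Our Theorem 4 adapts the threshold deviations and the Grönwall argument of [1] to many goods.

## 2 Preliminaries and Results

There are $n$ sellers, and seller $i\in[n]=\{1,\dots,n\}$ owns one unit of good $i$. The buyers are described by a valuation $v:2^{[n]}\to\mathbb R$. At prices $p\in\mathbb R^n$, their surplus and demand are

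$$V_p(X):=v(X)-\sum_{i\in X}p_i,\qquad \mathcal D(p):=\operatorname*{argmax}_{X\subseteq[n]}V_p(X).$$

**Definition 1** ([16]). *The valuation $v$ is gross substitutes if, for all $p\le q$ in $\mathbb R^n$ and $A\in\mathcal D(p)$, some $B\in\mathcal D(q)$ contains every $i\in A$ with $p_i=q_i$.*

With several buyers, $v(X)$ is the value of the best division of $X$ among them. It is gross substitutes whenever the individual valuations are [19]. For example, the model covers unit-demand buyers with arbitrary values for the different goods.

We use a dummy good $0$, always priced at $0$. Adding it to a set or removing it has no effect. We need the following known properties; see [19] for their statement with arbitrary real prices.

**Fact 1** ([13, 14]). *Let $v$ be gross substitutes and let $p\in\mathbb R^n$.*

1. *For all $A,B\subseteq[n]$ and $i\in A\setminus B$, there is $g\in(B\setminus A)\cup\{0\}$ with*
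$$V_p(A)+V_p(B)\le V_p(A-i+g)+V_p(B+i-g).$$
2. *If adding, dropping or swapping one good cannot increase $V_p(A)$, then $A\in\mathcal D(p)$.*

### 2.1 Pricing Games

**Definition 2.** *In a pricing game, seller $i$ has a cost $s_i$ and a finite nonempty set of prices $\mathcal P_i\subset(s_i,s_i+1]$. At every profile $p\in\mathcal P:=\prod_i\mathcal P_i$, the demand $\mathcal D(p)$ consists of a single set $X(p)$. Seller $i$ sells if $i\in X(p)$, and its payoff is*
$$U_i(p):=(p_i-s_i)\,\mathbf 1\{i\in X(p)\}.$$

The upper bound $s_i+1$ fixes the unit of money. Uniqueness of demand is a tie-breaking convention: it can be enforced by a small generic additive perturbation of $v$, which preserves gross substitutes.

We fix a positive integer $k$ such that, for every $i$, distinct elements of $\mathcal P_i\cup\{s_i\}$ are at least $1/k$ apart. Thus $|\mathcal P_i|\le k$, and every sale earns between $1/k$ and $1$. The lowest price $\ell_i:=\min\mathcal P_i$ represents the cost on the grid.

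**Definition 3.** *A profile $p\in\mathcal P$ is market clearing if every seller with $p_i>\ell_i$ sells.*

Let $W:=X(\ell)$ and $m:=|W|$. We call the sellers in $W$ *winners* and the others *outsiders*.

**Lemma 1.** *If $v$ is gross substitutes, there is a coordinatewise highest market clearing profile $p^\star$. Moreover, $X(p)=W$ whenever $p_i=p_i^\star$ for all $i\in W$.*

Lemma 1 is proved in Section 3. Following [20], we call a profile *valid* if every winner $i$ posts $p_i^\star$. At a valid profile, exactly the winners sell, each at its highest market clearing price.

The game of [20], with its tie-breaking rule and its convention on costs, is a special case of Definition 2. In that case $p_i^\star$ is the price $p^\star$ of [20] for every winner $i$. Appendix D verifies this.

**Example 1.** *One buyer wants one unit and values either good at $2$. Seller 1 has cost $0$ and prices $\{1/2,1\}$. Seller 2 has cost $1/2$ and prices $\{3/4,5/4\}$. Then $W=\{1\}$ and $p^\star=(1/2,3/4)$. Each of the four prices is a best response to some price of the other seller, so strict dominance eliminates nothing.*

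### 2.2 Online Learning and Weak Correlated Equilibrium

The game is repeated in rounds $t=1,\dots,T$. Given the history, the sellers independently draw prices $p_i^t\sim x_i^t\in\Delta(\mathcal P_i)$. We write $N_T$ for the number of rounds whose profile is not valid. The cumulative payoff of price $a$ before round $t$ is
$$\Sigma_i^t(a):=\sum_{\tau<t}U_i(a,p_{-i}^\tau).$$

**Definition 4.** *We consider three kinds of learners.*

- *Seller $i$ has swap regret at most $R$ if $\mathbb E\sum_{t\le T}[U_i(\phi(p_i^t),p_{-i}^t)-U_i(p^t)]\le R$ for every $\phi:\mathcal P_i\to\mathcal P_i$.*
- *It runs Hedge [12] with step sizes $\eta_1\ge\eta_2\ge\dots>0$ if $x_i^t(a)\propto\exp(\eta_t\Sigma_i^t(a))$.*
- *It is $\gamma$-mean-based [7] if $x_i^t(a)\le\gamma$ whenever $\Sigma_i^t(a)<\max_b\Sigma_i^t(b)-\gamma T$.*

A distribution $\mu\in\Delta(\mathcal P)$ is an *$\varepsilon$-CE* if no seller gains more than $\varepsilon$ in expectation from any map $\phi:\mathcal P_i\to\mathcal P_i$. A CE is a $0$-CE. Write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$, and let
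$$G_i^{a\to b}(p):=\big(U_i(b,p_{-i})-U_i(a,p_{-i})\big)^+.$$

**Definition 5.** *Let $\kappa\ge1$ and $\varepsilon\ge0$. A distribution $\mu\in\Delta(\mathcal P)$ is a $(\kappa,\varepsilon)$-weak CE if, for every seller $i$ and all distinct $a,b\in\mathcal P_i$,*

$$\mathbb E_\mu\big[\mathbf 1\{p_i=a\}\,G_i^{a\to b}\big]\le\kappa\,\mathbb E_\mu\big[\mathbf 1\{p_i\ne b\}\,G_i^{b\to a}\big]+\varepsilon.\tag{1}$$

An $\varepsilon$-CE satisfies (1) with $\kappa=1$, even with the smaller indicator $\mathbf 1\{p_i=a\}$ on the right. Hence it is a $(1,\varepsilon)$-weak CE.

A weak CE need not even be a coarse correlated equilibrium. In Example 1, give probability $2/3$ to $(1/2,5/4)$ and probability $1/3$ to $(1/2,3/4)$. This is a $(2,0)$-weak CE, although seller 1 prefers the fixed price $1$.

### 2.3 Our Results and Paper Organization

Our main result is the following.

**Theorem 1.** *Let $\mu$ be a $(\kappa,\varepsilon)$-weak CE of a pricing game with a gross substitutes valuation. Then*
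$$\Pr_{p\sim\mu}[\,p\text{ is not valid}\,]\le(9\kappa^2k^3)^{mk}\,\varepsilon.$$
*In particular, if $\varepsilon=0$, then for any $\kappa$, with probability $1$:*

1. *every winner $i$ posts $p_i^\star$ and sells;*
2. *no outsider sells.*

Theorem 1 of [20] follows by specializing to identical goods and an exact CE. The relaxation gives the following consequence for learning.

**Corollary 1.** *Let $v$ be gross substitutes and $\kappa\ge1$. Suppose that each seller either has swap regret at most $R$, or runs Hedge with its own step sizes satisfying $e^{\eta_1}\le\kappa$ and $(1+\eta_1)/\eta_T\le R$. Then*
$$\mathbb E[N_T]\le(9\kappa^2k^3)^{mk}R.$$
*If all sellers run Hedge with constant step sizes, then almost surely every sufficiently late round is valid.*

For a fixed market, any mixture of the algorithm of Blum and Mansour [6] and Hedge with $\eta_t=1/\sqrt t$ therefore has $\mathbb E[N_T]=O(\sqrt T)$. The last statement covers the constant-step Hedge used in the experiments of [20].

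The next theorem answers the question of [20] about mean-based algorithms.

**Theorem 2.** *If $v$ is gross substitutes and every seller is $\gamma$-mean-based, then*
$$\mathbb E[N_T]\le(13k^2)^{mk}\big(1+(nk+1)\gamma T\big).$$
*In particular, $\mathbb E[N_T]=o(T)$ whenever $\gamma=o(1)$.*

The class of valuations in Theorem 1 cannot be enlarged.

**Theorem 3.** *If $v$ is not gross substitutes, then some pricing game with valuation $v$ has a pure Nash equilibrium whose set of sold goods differs from that of every market clearing profile.*

Finally, for approximate CE the distance to $p^\star$ has a bound that does not deteriorate as the grid is refined.

**Theorem 4.** *Let $v$ be gross substitutes and $m\ge1$. Suppose that consecutive prices of each seller are at most $\delta$ apart. For $0<\varepsilon\le1$, every $\varepsilon$-CE satisfies*
$$\mathbb E\Big[\max_{i\in X(p)}|p_i-p_i^\star|\Big]\le(m+2)\delta+3\varepsilon^{1/(m+1)}+m\varepsilon,$$
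*where an empty maximum is $0$.*

For $m=1$ this is the order $\delta+\sqrt\varepsilon$ known for first-price auctions [1, 8].

Section 3 proves Theorem 1, and Section 4 proves Corollary 1. Theorems 2, 3 and 4 are proved in Appendices A, B and C.

## 3 Proof of Theorem 1

Throughout this section $v$ is gross substitutes. We first construct reference prices that allow us to compare the prices of different goods.

**Definition 6.** *For an outsider $j$, let $\bar p_j:=\ell_j$. For a winner $i$, let*
$$\bar p_i:=\min_{j\in([n]\setminus W)\cup\{0\}}\big[v(W)-v(W-i+j)+\ell_j\big],\qquad \ell_0:=0.\tag{2}$$
*Fix a minimizer $\rho(i)$, called the rival of $i$, and put $W_i:=W-i+\rho(i)$. The markup of price $a$ for a seller $i$ is $d_i(a):=a-\bar p_i$. The dummy good has markup $0$.*

Since $\mathcal D(\ell)=\{W\}$, every winner has $\bar p_i>\ell_i$. For every seller we can therefore define
$$p_i^\star:=\max\{a\in\mathcal P_i:a\le\bar p_i\}.$$
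We show below that this is the profile of Lemma 1. Outsiders always have nonnegative markups. A winner has a positive markup exactly when its price exceeds $p_i^\star$.

**Lemma 2.** *The set $W$ and all the sets $W_i$, $i\in W$, belong to $\mathcal D(\bar p)$.*

*Proof.* Adding an outsider to $W$ changes $V_{\bar p}$ by the same amount as $V_\ell$, so it is not an improvement. By (2), $V_{\bar p}(W-i+j)\le V_{\bar p}(W)$ for every drop or swap, with equality for $j=\rho(i)$. Now apply Fact 1(2). $\square$

**Lemma 3.** *Let $p\in\mathcal P$, $X=X(p)$, $B\in\mathcal D(\bar p)$ and $i\in X\setminus B$. There is $g\in(B\setminus X)\cup\{0\}$ such that*
$$V_{\bar p}(X-i+g)\ge V_{\bar p}(X)\qquad\text{and}\qquad d_g(p_g)>d_i(p_i).$$

*Proof.* Apply Fact 1(1) at $\bar p$ to $X$, $B$ and $i$. The first inequality follows because $V_{\bar p}(B+i-g)\le V_{\bar p}(B)$. Since $X$ is the unique optimum at $p$,
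$$0>V_p(X-i+g)-V_p(X)\ge d_i(p_i)-d_g(p_g).\qquad\square$$

The next lemma contains everything that the elimination needs to know about the market.

**Lemma 4.** *Let $p\in\mathcal P$.*

- *(a) A winner $i$ with $p_i\le p_i^\star$ sells.*
- *(b) If an outsider sells, then some winner has a strictly larger markup.*
- *(c) If a winner $i$ sells at a price above $p_i^\star$, then some seller in $W_i$ has a strictly larger markup.*
- *(d) If a winner $i$ has $p_i>p_i^\star$ and $j=\rho(i)\ne0$, then $j\in X(\ell_j,p_{-j})$.*

*Proof.* For (a), suppose that $i\in W\setminus X$, where $X=X(p)$. Apply Fact 1(1) at $\bar p$ to $W$, $X$ and $i$. By Lemma 2, we obtain $g\in(X\setminus W)\cup\{0\}$ with $V_{\bar p}(X+i-g)\ge V_{\bar p}(X)$. Hence
$$0>V_p(X+i-g)-V_p(X)\ge d_g(p_g)-d_i(p_i).$$
Since $d_g(p_g)\ge0$, it follows that $p_i>p_i^\star$.

Parts (b) and (c) are Lemma 3 with $B=W$ and $B=W_i$, respectively. In both cases the seller in question has nonnegative markup, so $g\ne0$.

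For (d), let $r=(p_i,\ell_{-i})$. Moving from $\bar p$ to $r$ lowers prices only inside $W_i$ and raises a price only outside $W_i$. Thus $W_i\in\mathcal D(r)$. We have $(\ell_j,p_{-j})\ge r$, with equality in the coordinate $j\in W_i$. Definition 1 gives the claim. $\square$

*Proof of Lemma 1.* If every winner posts $p_i^\star$, then $X(p)=W$ by parts (a) and (b). Since $p_j^\star=\ell_j$ for outsiders, $p^\star$ is market clearing.

Now let $p$ be any market clearing profile. Moving from $p$ to $\ell$ lowers prices only inside $X(p)$, so $X(p)=X(\ell)=W$. Hence $p_j=\ell_j$ for every outsider. For a winner $i$, the inequality $V_p(W)\ge V_p(W_i)$ then reads $p_i\le\bar p_i$. Therefore $p\le p^\star$. $\square$

For the rest of the section, fix a $(\kappa,\varepsilon)$-weak CE $\mu$. Prices that are too low are easy to exclude.

**Lemma 5.** *Let $i\in W$ and $a\in\mathcal P_i$ with $a<p_i^\star$. Then $\Pr[p_i=a]\le k\varepsilon$. Consequently, $\Pr[p_i<p_i^\star]\le k^2\varepsilon$.*

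*Proof.* Both $a$ and $b=p_i^\star$ always sell, by Lemma 4(a). Thus $G_i^{a\to b}\ge1/k$ and $G_i^{b\to a}=0$ everywhere. Apply (1). $\square$

The main step concerns prices that are too high.

**Lemma 6.** *Let $i\in W$ and $a\in\mathcal P_i$ with $a>p_i^\star$. Let $E$ be the event that some winner has markup greater than $d_i(a)$. If $\beta\ge\max\{\varepsilon,\Pr[E]\}$, then*
$$\Pr[p_i=a]\le8\kappa^2k^3\beta.$$

We prove Lemma 6 in Section 3.1, after deducing the theorem from it.

*Proof of Theorem 1.* Call $(i,a)$ a *wrong pair* if $i\in W$ and $a\in\mathcal P_i\setminus\{p_i^\star\}$. There are at most $mk$ wrong pairs. List them in nonincreasing order of markup. Let $E_r$ be the event that at least one of the first $r$ pairs is posted.

We show by induction that
$$\Pr[E_r]\le\beta_r:=(9\kappa^2k^3)^r\varepsilon.$$
The event $E_0$ is empty. Let $(i,a)$ be the $r$-th pair. If $a<p_i^\star$, we use Lemma 5. Otherwise the event $E$ of Lemma 6 is contained in $E_{r-1}$, and we use that lemma with $\beta=\beta_{r-1}$. In both cases,
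$$\Pr[E_r]\le\beta_{r-1}+8\kappa^2k^3\beta_{r-1}\le\beta_r.$$
A profile is valid exactly when no wrong pair is posted, which completes the proof. $\square$

### 3.1 The Rival Argument

*Proof of Lemma 6.* Let $h=d_i(a)>0$ and $j=\rho(i)$. We apply (1) first to the rival and then to the winner.

**Step 1: the rival is rarely expensive while $i$ overcharges.** Define
$$F:=\{p\notin E:\ p_i>p_i^\star\text{ and }d_j(p_j)>h\}.$$
This event is empty if $j=0$. Otherwise, fix $c\in\mathcal P_j$ with $d_j(c)>h$. Note that $c\ne\ell_j$.

For $p\notin E$, Lemma 4(b) applied to $(c,p_{-j})$ gives $U_j(c,p_{-j})=0$. Hence $G_j^{\ell_j\to c}$ vanishes outside $E$, and it is at most $1$ on $E$. On $F$, Lemma 4(d) also gives $U_j(\ell_j,p_{-j})\ge1/k$, so $G_j^{c\to\ell_j}\ge1/k$ there. Inequality (1) for the pair $(c,\ell_j)$ yields
$$\frac1k\Pr[F\cap\{p_j=c\}]\le\kappa\Pr[E]+\varepsilon\le2\kappa\beta.$$
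There are at most $k$ choices of $c$. Therefore
$$\Pr[E\cup F]\le\beta+2\kappa k^2\beta\le3\kappa k^2\beta.\tag{3}$$

**Step 2: the winner abandons price $a$.** Let $b=p_i^\star$ and
$$Q:=\{p_i>b\}\setminus(E\cup F).$$
On $Q$, every seller in $W_i$ has markup at most $h$. Lemma 4(c) applied to $(a,p_{-i})$ gives $U_i(a,p_{-i})=0$, while Lemma 4(a) gives $U_i(b,p_{-i})\ge1/k$. Thus, on $Q$,
$$G_i^{a\to b}\ge1/k\qquad\text{and}\qquad G_i^{b\to a}=0.$$

The event $\{p_i\ne b\}\setminus Q$ is contained in $E\cup F\cup\{p_i<b\}$. By (3) and Lemma 5, its probability is at most $4\kappa k^2\beta$. Inequality (1) for the pair $(a,b)$ now gives
$$\frac1k\Pr[Q\cap\{p_i=a\}]\le4\kappa^2k^2\beta+\varepsilon\le5\kappa^2k^2\beta.$$
Since $\{p_i=a\}\subseteq Q\cup E\cup F$, we conclude from (3) that
$$\Pr[p_i=a]\le5\kappa^2k^3\beta+3\kappa k^2\beta\le8\kappa^2k^3\beta.\qquad\square$$

## 4 Convergence of Hedge

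Conditioned on choosing one of two given prices, Hedge behaves like Hedge run on those two prices alone. The standard potential argument for two experts then gives the weak CE inequality.

**Lemma 7.** *Suppose that seller $i$ runs Hedge. For all distinct $a,b\in\mathcal P_i$ and every sequence of prices of the other sellers,*
$$\sum_{t=1}^T x_i^t(a)\,G_i^{a\to b}(p^t)\le e^{\eta_1}\sum_{t=1}^T\big(1-x_i^t(b)\big)\,G_i^{b\to a}(p^t)+\frac{1+\eta_1}{\eta_T}.$$

*Proof.* Put $z_t=U_i(a,p_{-i}^t)-U_i(b,p_{-i}^t)\in[-1,1]$ and $Z_t=\sum_{\tau<t}z_\tau$. Define
$$\lambda_t:=\frac{x_i^t(a)}{x_i^t(a)+x_i^t(b)}=\frac{e^{\eta_tZ_t}}{1+e^{\eta_tZ_t}},\qquad f(\eta,Z):=\frac1\eta\ln\frac{1+e^{\eta Z}}2.$$
The function $f$ is nondecreasing in $\eta$, since it is the logarithm of a power mean of $1$ and $e^Z$. Also $f(\eta,0)=0$ and $f(\eta,Z)\ge-1/\eta$. As the step sizes are nonincreasing, telescoping gives
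$$\sum_{t=1}^T\big[f(\eta_t,Z_{t+1})-f(\eta_t,Z_t)\big]\ge f(\eta_T,Z_{T+1})\ge-\frac1{\eta_T}.\tag{4}$$

Let $\alpha=(1-e^{-\eta_1})/\eta_1$, so that $\alpha\ge1/(1+\eta_1)$. By convexity,
$$e^{\eta z}-1\le(e^\eta-1)z^+-(1-e^{-\eta})z^-\qquad\text{for }|z|\le1.$$
Moreover, $(e^\eta-1)/\eta$ increases with $\eta$, and $(1-e^{-\eta})/\eta$ decreases. The $t$-th summand in (4) therefore satisfies
$$\frac1{\eta_t}\ln\big(1+\lambda_t(e^{\eta_tz_t}-1)\big)\le\lambda_t\frac{e^{\eta_tz_t}-1}{\eta_t}\le\alpha\lambda_t\big(e^{\eta_1}z_t^+-z_t^-\big).$$
It follows that
$$\sum_t\lambda_tz_t^-\le e^{\eta_1}\sum_t\lambda_tz_t^++\frac{1+\eta_1}{\eta_T}.$$
Finally, $z_t^-=G_i^{a\to b}(p^t)$, $z_t^+=G_i^{b\to a}(p^t)$, and $x_i^t(a)\le\lambda_t\le1-x_i^t(b)$. $\square$

*Proof of Corollary 1.* Let $\mu_T$ be the average of the laws of $p^1,\dots,p^T$. A seller with swap regret at most $R$ satisfies (1) under $\mu_T$ with $\varepsilon=R/T$.

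For a Hedge seller, take expectations in Lemma 7. The functions $G_i$ depend only on $p_{-i}^t$, which is independent of $p_i^t$ given the history. We may thus replace $x_i^t(a)$ by $\mathbf 1\{p_i^t=a\}$, and $1-x_i^t(b)$ by $\mathbf 1\{p_i^t\ne b\}$. Hence $\mu_T$ is a $(\kappa,R/T)$-weak CE. Since $\mathbb E[N_T]=T\Pr_{\mu_T}[p\text{ is not valid}]$, Theorem 1 gives the bound.

If all sellers run Hedge with constant step sizes, then $\kappa$ and $R$ can be chosen independently of $T$. By monotone convergence, the total number of non-valid rounds has finite expectation. It is therefore finite almost surely. $\square$

## 5 Conclusion

The learning explanation of the law of supply and demand needs neither identical goods nor swap regret. It holds for all gross substitutes, for any mixture of Hedge and no-swap regret sellers, and for any population of mean-based sellers. Gross substitutes is exactly the class of valuations for which the equilibrium statement holds in every pricing game.

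**Limitations** The constants in Theorems 1 and 2 are exponential in $mk$, and we do not claim that they are optimal. As in [20], each seller owns one unit, ties are broken by a fixed rule, and the goods are allocated efficiently at the posted prices. The counterexample in Theorem 3 uses price sets chosen for the valuation.

Corollary 1 and Theorem 2 cannot be merged into one statement about arbitrary mixtures. In Example 1, let play alternate between $(1/2,5/4)$ and $(1,3/4)$. Seller 1 always posts a price with the highest cumulative payoff, and seller 2 best responds in every round. Yet half of the rounds are not valid.

## A Proof of Theorem 2

Let $D=\lfloor\gamma T\rfloor+1$. Call round $t$ a *lapse* if some seller $i$ has
$$\Sigma_i^t(p_i^t)<\max_b\Sigma_i^t(b)-D.$$
The number $M$ of lapses satisfies $\mathbb E[M]\le nk\gamma T$. It therefore suffices to prove, for every sequence of profiles, that
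$$N_T\le(13k^2)^{mk}(D+M).\tag{5}$$

List the wrong pairs as in the proof of Theorem 1. We show by induction on $r$ that at most $(13k^2)^r(D+M)$ rounds are lapses or contain one of the first $r$ pairs. This implies (5), and it is clear for $r=0$.

Let $(i,a)$ be the $r$-th pair, and put $\beta=(13k^2)^{r-1}(D+M)$. This is an integer with $\beta\ge D\ge1$. Call a round *regular* if it is not a lapse and contains none of the first $r-1$ pairs. At most $\beta$ rounds are irregular. It remains to show that $i$ posts $a$ in at most $12k^2\beta$ regular rounds.

Put $Z_t=\Sigma_i^t(a)-\Sigma_i^t(p_i^\star)$. This quantity changes by at most $1$ per round, and
$$Z_t\ge-\beta\quad\text{whenever $i$ posts $a$ in a regular round $t$.}\tag{6}$$
If $a<p_i^\star$, Lemma 4(a) gives $Z_t\le-(t-1)/k$. By (6), there are at most $k\beta+1$ such rounds.

Now let $a>p_i^\star$, $h=d_i(a)$ and $j=\rho(i)$. In regular rounds, every winner has markup at most $h$. Call round $t$ *high* if $p_i^t>p_i^\star$, and put $L=3k\beta$. If there are at most $L$ high rounds, we are done. Otherwise let $\tau$ be the $L$-th high round.

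**Claim 1.** *In every regular round $t>\tau$, we have $Z_{t+1}\le Z_t-1/k$.*

*Proof.* Suppose first that $j\ne0$. Lemma 4(d) gives $\Sigma_j^t(\ell_j)\ge L/k=3\beta$. By Lemma 4(b), a price $c$ with $d_j(c)>h$ would earn nothing in any regular round, so $\Sigma_j^t(c)\le\beta$. Since $2\beta>D$ and round $t$ is not a lapse, $d_j(p_j^t)\le h$.

Thus, whether or not $j=0$, all sellers in $W_i$ have markup at most $h$ in round $t$. By parts (c) and (a) of Lemma 4, price $a$ would earn $0$, and price $p_i^\star$ would earn at least $1/k$. $\square$

**Claim 2.** *We have $Z_{\tau+1}\le L+3\beta$.*

*Proof.* Let $t_0\le\tau$ be the last round that is regular and not high. By Lemma 4(a), no price below $p_i^\star$ has a greater cumulative payoff than $p_i^\star$. Hence
$$\Sigma_i^{t_0}(a)\le\Sigma_i^{t_0}(p_i^{t_0})+D\le\Sigma_i^{t_0}(p_i^\star)+D,$$
so $Z_{t_0}\le\beta$. If there is no such round, take $t_0=1$, for which $Z_{t_0}=0$.

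Every round in $(t_0,\tau]$ is high or irregular, so $\tau-t_0\le L+\beta$. Therefore $Z_{\tau+1}\le\beta+(L+\beta+1)\le L+3\beta$. $\square$

Suppose that $i$ posts $a$ in a regular round $t>\tau$, and that $q$ regular rounds lie strictly between $\tau$ and $t$. Irregular rounds add at most $\beta$ to $Z$ in total. By (6) and the two claims,
$$-\beta\le Z_t\le L+4\beta-q/k.$$
Thus $q\le8k^2\beta$, and there are at most $8k^2\beta+1$ such rounds $t$. Up to time $\tau$, price $a$ is posted at most $L$ times. The total is at most $3k\beta+8k^2\beta+1\le12k^2\beta$, as required. $\square$

## B Proof of Theorem 3

The following geometric property is standard. We include its proof for completeness.

**Lemma 8.** *If $v$ is not gross substitutes, then there are $r\in\mathbb R^n$ and sets $A,B$ with $\mathcal D(r)=\{A,B\}$ and $|A\setminus B|\ge2$.*

*Proof.* Suppose that no such $r,A,B$ exist. We verify Definition 1. By raising prices one at a time, it suffices to consider $q$ obtained from $p$ by raising a single price $p_j$.

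Let $A\in\mathcal D(p)$. If $j\notin A$, then $A\in\mathcal D(q)$, so assume that $j\in A$. Choose an arbitrarily small vector $\xi$, negative on $A$ and positive elsewhere, for which the values $V_{p+\xi}(X)$ are pairwise distinct. Then $\mathcal D(p+\xi)=\{A\}$. Let $B$ be the best set without $j$ at $p+\xi$.

As the price of $j$ rises, $A$ remains the unique best set containing $j$, and $B$ remains the unique best set without $j$. At some price the demand is exactly $\{A,B\}$. Our supposition then gives $A\setminus B=\{j\}$. Since $\mathcal D(q+\xi)\subseteq\{A,B\}$, a superset of $A-j$ is demanded at $q+\xi$. Let $\xi\to0$ along a sequence on which this superset is constant. It then belongs to $\mathcal D(q)$. $\square$

*Proof of Theorem 3.* Take $r,A,B$ from Lemma 8 and distinct $i,j\in A\setminus B$. Choose $0<\delta\le1/4$ so small that every set other than $A$ and $B$ remains suboptimal when $r_i$ and $r_j$ each change by at most $2\delta$.

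For $g\in\{i,j\}$, let $\mathcal P_g=\{r_g-\delta,r_g+2\delta\}$. For every other seller, let $\mathcal P_g=\{r_g\}$. Set all costs to $s_g=\ell_g-\delta$.

If both $i$ and $j$ post their low prices, the unique demanded set is $A$. Otherwise it is $B$. So the profile in which both post their high prices is a pure Nash equilibrium, and it sells $B$. The only market clearing profile is $\ell$, which sells $A$. $\square$

## C Proof of Theorem 4

We first recall why $|X(p)|\le m$ for every $p\in\mathcal P$; this is the law of aggregate demand. Move from $\ell$ to $p$ by raising one price at a time. Suppose that raising the price of $i$ changes the demanded set from $A$ to $B\ne A$. Then $i\in A\setminus B$. By Fact 1(1) and the optimality of $A$, some set $A-i+g$ is at least as good as $B$ at the old prices. Neither set contains $i$, so the same holds at the new prices. Uniqueness gives $B=A-i+g$, and hence $|B|\le|A|$.

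Let $S$ consist of the winners and their non-dummy rivals, so that $|S|\le2m$. Define
$$H(p):=\max_{i\in X(p)}d_i(p_i)^+\in[0,1].$$
Fix $x>0$, and consider the following deviation for each seller in $S$ separately. Whenever its markup exceeds $x$, the seller switches to its highest price with markup at most $x$. This price exists because $\ell\le\bar p$, and its markup exceeds $x-\delta$.

A seller who did not sell cannot lose from the deviation. If $H\le x$, these are the only sellers who change their prices.

Suppose that $H>x$. A seller who did sell still sells after deviating, and loses at most $H-x+\delta$. There are at most $m$ such sellers. Let $i\in X=X(p)$ have markup $H$. Apply Lemma 3 with $B=W$ if $i$ is an outsider, and with $B=W_i$ otherwise. We obtain $g\in S\setminus X$ with
$$d_g(p_g)>H\qquad\text{and}\qquad V_{\bar p}(X-i+g)\ge V_{\bar p}(X).$$
After $g$ deviates, its markup is below $H$. The set $X-i+g$ is then strictly better than $X$, which is the best set without $g$. Thus $g$ sells, and it gains at least $x-\delta$ because $\bar p_g>s_g$.

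Summing the equilibrium inequalities over $S$ gives
$$\big(x-(m+1)\delta\big)\Pr[H>x]\le m\,\mathbb E[(H-x)^+]+2m\varepsilon.$$
Put $Y=H-(m+1)\delta$ and $\psi(y)=\mathbb E[(Y-y)^+]+2\varepsilon$. The function $\psi$ is Lipschitz, and the last inequality says that $-y\psi'(y)\le m\psi(y)$ for almost every $y>0$. Hence $y^m\psi(y)$ is nondecreasing, and
$$y^m\psi(y)\le\psi(1)=2\varepsilon\qquad\text{for }0<y\le1.$$
Taking $y=\varepsilon^{1/(m+1)}$ yields
$$\mathbb E[H]\le(m+1)\delta+y+\psi(y)\le(m+1)\delta+3\varepsilon^{1/(m+1)}.$$

If a seller $i$ sells at $p_i>p_i^\star$, then $\bar p_i-p_i^\star<\delta$, so $p_i-p_i^\star\le H+\delta$. Only winners can post prices below $p^\star$. For each winner, Lemma 4(a) and the deviation $a\mapsto\max\{a,p_i^\star\}$ give $\mathbb E[(p_i^\star-p_i)^+]\le\varepsilon$. Adding these bounds proves the theorem. $\square$

## D The Single-Good Game

In [20], seller $i$ posts an integer price in $\{\ell_i,\dots,K\}$, where $\ell_1\le\dots\le\ell_n$. Its cost is slightly below $\ell_i$ [20, footnote 2]. Buyers with integer values $K\ge b_1\ge\dots\ge b_n$ arrive in order. Each takes the cheapest remaining unit if its price is at most the buyer's value, and ties favor the seller with the highest index. Define
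$$v(X)=b_1+\dots+b_{|X|}+\sum_{i\in X}\frac i{n+1}.$$
This is a concave function of $|X|$ plus an additive function, so it is gross substitutes [19].

The numbers $p_i-i/(n+1)$ are distinct non-integers, and they order the sellers exactly as the buyers do. Moreover, $p_i-i/(n+1)<b_j$ if and only if $p_i\le b_j$. The unique maximizer of $V_p$ is therefore the set sold in [20]. After rescaling money, that game is an instance of Definition 2.

In the original units, let $\pi$ be the highest integer price at which supply equals demand, and let $m$ be the quantity traded there. Then $W=\{1,\dots,m\}$. If $m\ge1$, we have $\pi=\min\{b_m,\ell_{m+1}-1\}$, with $\ell_{n+1}=\infty$. For $i\le m$, formula (2) gives
$$\bar p_i=\min\Big\{b_m+\frac i{n+1},\ \min_{j>m}\Big(\ell_j-\frac{j-i}{n+1}\Big)\Big\}.$$
Hence $p_i^\star=\lfloor\bar p_i\rfloor=\pi$. At a valid profile, exactly the first $m$ sellers and the first $m$ buyers trade, all at price $\pi$. This is the conclusion of Theorem 1 of [20].
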